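\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sh}{\mathcal T_L}

\begin{document}

\title{\bf The computational complexity of the center in smoothing-based depth for point process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The center-based depth of Xu, Wang and Wu ranks point process observations by their distance to a Karcher mean, taken after Gaussian smoothing. We study how accurately this center can be computed when the window length $T$, measured in bandwidths, is part of the input. Error means additive error in the mean squared distance to the sample. For samples whose local event rate is at most $\log T$, we give a deterministic algorithm that attains error $Te^{-\sqrt{\log T}}$ in polynomial time and error $1/T$ in quasi-polynomial time. We then prove that, under the Exponential Time Hypothesis, no polynomial-time algorithm attains error $T^{1-\gamma}$ for any fixed $\gamma>0$. This holds for a sample of only two observations with the same number of events. Computation to exponential precision is NP-hard for such samples. Corresponding lower bounds follow for the depth values, and for equal-weight quantization in Gaussian maximum mean discrepancy on the real line. With a two-sided exponential kernel in place of the Gaussian, any inverse polynomial error is attainable in polynomial time.
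\end{abstract}

\noindent{\it Keywords:} statistical depth, point process, Karcher mean, Gaussian kernel, maximum mean discrepancy, computational complexity

\section{Introduction}

A statistical depth orders data from a center outwards. For temporal point processes, such an order has to compare observations that differ both in the number of events and in their times. \citet{liu2017} and \citet{qi2021} did this by multiplying a term for the count by a conditional depth for the times. \citet{xu2021} treated the two features together. They replace each event by a Gaussian bump, measure distance in $\mathbb L^2$, and let the depth decrease with the distance to a center. Once the center is given, this depth has all five properties that they ask of a depth.

The center is the Karcher mean, that is, the event sequence with the smallest mean squared distance to the sample. Finding it is the main computational step of the method. \citet{xu2021} combine reversible-jump annealing with gradient descent, give no bound on the running time, and list other estimation methods and other kernels as future work. For a fixed number of events, and apart from boundary effects, the same problem is known as equal-weight quantization in maximum mean discrepancy (MMD). There, \citet{chen2026} study stationary points because existing algorithms are not guaranteed to reach a global minimum.

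The hardness results known to us do not explain this difficulty. Selecting a subset of given points with small MMD is NP-hard for the linear kernel \citep{joshi2011} and for kernels supplied with the input \citep{kirk2026}. In those problems the choice is discrete from the start. Hardness of Wasserstein barycenters \citep{altschuler2022} and of means in orbit spaces \citep{mixon2026} uses a growing dimension, and hardness of means under dynamic time warping uses a growing sample \citep{bulteau2020}. There are also reasons to expect the present problem to be easy. Wasserstein barycenters are computable in polynomial time in fixed dimension \citep{altschuler2021}. On the line, Gaussian MMD with free weights has no poor local minima once there are enough particles \citep{logarajah2026}.

In this paper we show that the problem is hard with a fixed Gaussian kernel, in one dimension, with unrestricted event times, and with two observations. Let $T$ be the window length in bandwidths, and suppose that the local event rate is at most $\log T$. Under the Exponential Time Hypothesis, the best additive error attainable in polynomial time is $T^{1-o(1)}$, although error $1/T$ is attainable in quasi-polynomial time. The obstruction depends on the kernel, and it disappears under exponential smoothing.

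The algorithm combines Taylor expansion of the Gaussian, as in \citet{greengard1991}, with dynamic programming over moments, as in \citet{daskalakis2015}. The lower bound is the main contribution. It has to transmit many real numbers along the time axis at the same cost in precision as one number. We do this with finite arrangements of events in which arbitrarily many degrees of freedom are exactly decoupled. Two of the other ingredients have precedents. Power sums of real-rooted polynomials were studied by \citet{arnold1986}, and packing a formula into a few integer equations is a standard device \citep[see][]{fomin2018}.

Section~\ref{sec:methods} presents the algorithms and the construction. Section~\ref{sec:asy} states the main theorem. Section~\ref{sec:app} applies it to depth values and to MMD, and Section~\ref{sec:sum} lists what remains open. The proofs are in the appendices.

\section{Methods}\label{sec:methods}

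\subsection{The Center Problem}

The kernel of \citet{xu2021} on a window $[0,T]$ is $c_1\exp(-c_2x^2/T^2)$. We choose the time unit so that $T=\sqrt{c_2}$, assume $T\ge1$, and normalize the amplitude. An event at $x$ then contributes the function
\[
K_x(\cdot)=(2/\pi)^{1/4}e^{-(\cdot-x)^2},\qquad \ip{K_x}{K_y}=e^{-(x-y)^2/2}.
\]
Norms and inner products are those of $\mathbb L^2(\R)$, and a subscript $T$ indicates $\mathbb L^2[0,T]$. A \emph{train} $s$ is a finite multiset in $[0,T]$, and its smoothed curve is $f_s=\sum_{x\in s}K_x$.

\begin{definition}
For trains $S_1,\dots,S_N$, put
\[
V(s)=\frac1N\sum_{i=1}^N\|f_s-f_{S_i}\|_T^2,\qquad V^*=\min_sV(s).
\]
A minimizer is called a center. For $\Lambda\ge2$, the sample has rate at most $\Lambda$ if every interval of length one contains at most $\Lambda N$ of its events.
\end{definition}

With $\bar f=N^{-1}\sum_if_{S_i}$, we have
\[
V(s)=F(s)+\frac1N\sum_i\|f_{S_i}-\bar f\|_T^2,\qquad F(s)=\|f_s-\bar f\|_T^2.
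\]
The input consists of $T$ and the event times, all rational. \emph{Polynomial time} means polynomial in $T$ and the bit length of the input. Values of $V$ can be computed to $b$ bits in time polynomial in these quantities and $b$. Thus an algorithm that finds a nearly optimal train also estimates $V^*$.

The following lemma locates the events of a center (the proof is in Appendix~\ref{app:alg}).

\begin{lemma}\label{lem:local}
Centers exist. If the rate is at most $\Lambda$, then every center has at most $C\Lambda$ events in each unit interval, and each of its events is within $C\sqrt{\log\Lambda}$ of an observed event. Here $C$ is absolute. The same holds when the window is replaced by $\R$.
\end{lemma}

\subsection{Estimation of the Center}

We cut the window into cells so long that only neighboring cells interact appreciably. In each cell we keep one train for each attainable vector of rounded moments. A shortest-path computation then selects one train per cell, which determines the count and the times together. The guarantee is as follows (see Appendix~\ref{app:alg}).

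\begin{theorem}\label{thm:alg}
Given a sample of rate at most $\Lambda$ and $\varepsilon\in(0,1/2]$, a deterministic algorithm finds a train $s$ with $V(s)\le V^*+\varepsilon T$. Its running time is a polynomial multiplied by $\exp\{O(\log^2(\Lambda/\varepsilon))\}$.
\end{theorem}

The square arises because logarithmically many moments are recorded, each with logarithmically many digits. For an exponential kernel, the symmetric version of the one used by \citet{vanrossum2001}, two numbers suffice. This gives the next result, also proved in Appendix~\ref{app:alg}.

\begin{proposition}\label{prop:exp}
If $K_x$ is replaced by $e^{-|\cdot-x|}$, then a train with $V(s)\le V^*+\varepsilon$ can be found in time polynomial in $T$, the input length and $1/\varepsilon$.
\end{proposition}

\subsection{Observations with a Hard Center}

We return to the Gaussian kernel. Our two observations will consist of isolated events and tight bursts of eight events. Write $K_x^{(j)}=\partial_x^jK_x$. These functions are linearly independent for distinct pairs $(x,j)$, as their Fourier transforms show.

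\subsubsection{Bursts}

A burst with events at $t+\delta y_1,\dots,t+\delta y_8$ has the curve
\begin{equation}\label{eq:taylor}
8K_t+\sum_{j\ge1}\frac{\delta^j\mu_j(y)}{j!}K_t^{(j)},\qquad \mu_j(y)=\sum_{i=1}^8y_i^j.
\end{equation}
Because the $y_i$ are real, their power sums obey nonconvex constraints. For small $\tau>0$, let $y^0\in\R^8$ list the roots of
\[
P_\tau(z)=z^2(z^2-1)\bigl((z^2-4)^2-\tau\bigr),
\]
and put $\mu_j^0=\mu_j(y^0)$. The odd power sums $\mu_j^0$ vanish.

\begin{lemma}\label{lem:burst}
There is an absolute constant $C$ such that the following hold for all small $\tau>0$.
\begin{enumerate}
\item Suppose that $y\in\R^8$ and $|\mu_j(y)-\mu_j^0|\le\tau^3$ for $1\le j\le6$. Put $u=\mu_7(y)/(42\tau)$. Then
\[
|u|\le1+C\tau,\qquad \mu_8(y)-\mu_8^0\le\tfrac92\tau^2u^2+C\tau^3.
\]
\item Any values of $\mu_1,\dots,\mu_6$ in these ranges, together with any $u$ such that $|u|\le1-C\tau$, are realized by some $y\in\R^8$ with $|\mu_8(y)-\mu_8^0-\frac92\tau^2u^2|\le C\tau^3$.
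\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:burst}. A burst therefore stores a variable $u\in[-1,1]$, up to a small error. Rewarding its eighth power sum subtracts a multiple of $u^2$ from the objective.

\subsubsection{Registers}

We next describe how the stored variables interact.

\begin{definition}
A layout is a finite set of real sites, each of which is passive or active. Its free vectors are $K_x'$ for passive $x$, and $K_t^{(1)},\dots,K_t^{(6)}$ for active $t$. Its test vectors are the free vectors together with $K_t^{(7)}$ and $K_t^{(8)}$ for active $t$. Let $\Pi$ be the orthogonal projection onto the span of the free vectors, and let $\Pi^\perp=I-\Pi$. The mode of an active site $t$ and the coupling matrix are
\[
v_t=\Pi^\perp K_t^{(7)},\qquad \Gamma=(\ip{v_t}{v_{t'}})_{t,t'}.
\]
\end{definition}

Passive sites will carry single events, and active sites will carry bursts. The center problem will reduce to minimizing $u^\top(\Gamma-\Delta)u$ over a cube, where $\Delta$ is a nonnegative diagonal matrix of our choice. The difficulty is to control the off-diagonal entries of $\Gamma$.

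\begin{definition}\label{def:reg}
A register of size $d$ is a layout with $d$ active sites and the following properties.
\begin{enumerate}
\item[(R1)] The matrix $\Gamma$ is diagonal. Moreover, there are $d(d-1)/2$ passive sites whose positions $p$ are such that $p\mapsto(\Gamma_{tt'}(p))_{t<t'}$ has a nonsingular Jacobian at the given positions $p_0$.
\item[(R2)] Every prescribed list of inner products with the test vectors is attained by a function
\begin{equation}\label{eq:R}
R=\sum_{x\ {\rm passive}}(\xi_xK_x'+w_xK_x''),\qquad \xi_x\in\R,\quad w_x\ge0.
\end{equation}
\end{enumerate}
\end{definition}

Property (R1) lets us prescribe any small quadratic form in the $d$ variables. Property (R2) lets two observations supply the rewards. Indeed, the average of two bumps at $x+\xi\pm\sqrt{2w}$ is approximately $K_x+\xi K_x'+wK_x''$.

\begin{proposition}\label{prop:reg}
Registers of every size exist.
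\end{proposition}

The proof is in Appendices~\ref{app:far} and~\ref{app:reg}. It rests on the sign change at distance one of
\[
\kappa(x)=\ip{K_0'}{K_x'}=(1-x^2)e^{-x^2/2}.
\]
By adding passive sites, we turn this single sign change into arbitrarily many zeros in the influence of one mode. Each zero then supplies a parameter that cancels one coupling.

\subsubsection{Encoding Integer Equations}

Call $a_1,\dots,a_r\in\mathbb Z^d$ \emph{balanced} if $\sum_i\sigma_ia_i=0$ for some signs $\sigma_i\in\{-1,1\}$. Fix $d$ and a register of size $3d$. In the next two propositions, $H$ is an integer with
\[
H\ge\max\{H_0(d),\,r,\,|a_1|,\dots,|a_r|\},
\]
where $H_0(d)$ is sufficiently large. Implied constants may depend on $d$. The first proposition passes the partial sums of $\sum_i\sigma_ia_i$ along a row of registers (see Appendix~\ref{app:chain}).

\begin{proposition}\label{prop:chain}
Let $L=10\sqrt{\log H}$. There is a layout formed by $2r+1$ copies of the register, translated by $0,L,\dots,2rL$ and with parameters $p_0+O(H^{-29})$, and there is a diagonal matrix $\Delta$ with $0\le\Delta_t=O(1)$, such that
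\[
q^*=\min_{\|u\|_\infty\le1}u^\top(\Gamma-\Delta)u
\]
is at most $-rH^{-64}+H^{-66}$ if the vectors are balanced, and at least $-rH^{-64}+4H^{-66}$ otherwise. The sites and $\Delta$ can be computed to within any fixed power of $1/H$ in time polynomial in $r$ and $\log H$.
\end{proposition}

The second proposition converts this quadratic program into a center problem (see Appendix~\ref{app:transfer}).

\begin{proposition}\label{prop:red}
In time polynomial in $r$ and $\log H$, one can construct a window, two trains $S_1,S_2$ and a rational number $\nu$ such that
\[
V^*\le\nu-H^{-6000}\ \text{ if the vectors are balanced},\qquad
V^*\ge\nu+H^{-6000}\ \text{ otherwise}.
\]
The instance has rate $O(1)$, distinct event times, $|S_1|=|S_2|\le T=O(r\log H)$ and $V^*\le1$. All observed events are at least $100\log H$ from the ends of the window. Every center has $|S_1|$ events.
\end{proposition}

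The exponent $6000$ is not optimized. What matters is that it does not depend on $d$.

\section{Asymptotic Theory}\label{sec:asy}

We now let the window grow. The Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3-SAT with $n$ variables cannot be decided deterministically in time $O(2^{cn})$. By the sparsification lemma of \citet{ipz2001}, the same statement then holds, with another constant, when $n$ is the number of clauses.

\begin{theorem}\label{thm:main}
Consider the Gaussian center problem for samples of rate at most $\log T$, where $T\ge8$ is part of the input.
\begin{enumerate}
\item A train with $V(s)\le V^*+Te^{-\sqrt{\log T}}$ can be found in polynomial time. A train with $V(s)\le V^*+1/T$ can be found in polynomial time multiplied by $T^{O(\log T)}$.
\item Assume ETH, and fix $\gamma\in(0,1)$. No deterministic polynomial-time algorithm estimates $V^*$ within $T^{1-\gamma}$, or finds a train with $V(s)\le V^*+T^{1-\gamma}$.
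\item Estimating $V^*$ within $2^{-b}$, with $b$ given in unary, is NP-hard.
\end{enumerate}
Parts 2 and 3 hold for $N=2$, with $|S_1|=|S_2|$ and all event times distinct.
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\medskip\noindent{\bf Remark 1:} Part 3 alone would leave room for an algorithm whose running time is polynomial in the inverse error. Under ETH, part 2 excludes such an algorithm, and so separates the Gaussian kernel from the kernel in Proposition~\ref{prop:exp}.

\medskip\noindent{\bf Remark 2:} By part 1, the approximation problem in part 2 is not NP-hard unless every problem in NP has a quasi-polynomial algorithm. This is the reason for using an assumption stronger than $\mathrm P\ne\mathrm{NP}$.

\section{Application Results}\label{sec:app}

We give two consequences, both proved in Appendix~\ref{app:main}.

\subsection{Depth Values}

For a center $s_c$, the depth of \citet{xu2021} is $D(s;s_c)=\exp\{-\|f_s-f_{s_c}\|_T^2/(2h)\}$, and its invariance requires $h$ proportional to $T$. One might hope to evaluate the depths of the observations without locating the center. This does not avoid the lower bound.

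\begin{corollary}\label{cor:depth}
Assume ETH, let $h=T$, and fix $\gamma>0$. No deterministic polynomial-time algorithm, given two trains, returns both $D(S_1;s_c)$ and $D(S_2;s_c)$ within $T^{-\gamma}$ for some center $s_c$.
\end{corollary}

\subsection{Quantization in Maximum Mean Discrepancy}

For probability measures on $\R$, let
\[
\mathrm{MMD}^2(P,Q)=\iint e^{-(x-y)^2/2}\,d(P-Q)(x)\,d(P-Q)(y).
\]

\begin{corollary}\label{cor:mmd}
Let $P$ be the empirical measure of $2m$ given rational points. Consider the minimum of $\mathrm{MMD}^2(P,Q)$ over empirical measures $Q$ of $m$ arbitrary real points. Estimating it within $2^{-b}$, with $b$ in unary, is NP-hard. Under ETH, for each fixed $\gamma>0$, it cannot be estimated within $m^{-1-\gamma}$ in deterministic polynomial time.
\end{corollary}

\section{Summary and Future Work}\label{sec:sum}

We gave a global approximation algorithm for the Gaussian center. Under ETH, and for rate at most $\log T$, its polynomial-time error is optimal up to a factor $T^{o(1)}$. The lower bound needs only two observations. For exponential smoothing, every inverse polynomial error is attainable in polynomial time.

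These are worst-case statements. The hard observations are finely tuned, and we make no claim about typical data or about the practical speed of the algorithms. Our lower bounds require $T$, equivalently $c_2$, to grow, so they do not cover a fixed value of $c_2$. We also do not know whether the power two of the logarithm in Theorem~\ref{thm:alg} is optimal.

\appendix

\section{Proofs of Lemma \ref{lem:local}, Theorem \ref{thm:alg} and Proposition \ref{prop:exp}}\label{app:alg}

\begin{proof}[Proof of Lemma \ref{lem:local}]
For $x,y$ in the window, $0<\ip{K_x}{K_y}_T\le e^{-(x-y)^2/2}$. This inner product is at least an absolute $c>0$ when $|x-y|\le1$. Hence $\|f_s\|_T^2\ge c|s|$, and trains that do at least as well as the empty train have boundedly many events.

Suppose that deleting an event $x$ from $s$ does not decrease $F$. Then
\[
\tfrac c2\,\#\{y\in s:|y-x|\le1\}\le\ip{f_s}{K_x}_T-\tfrac12\|K_x\|_T^2\le\ip{\bar f}{K_x}_T\le C\Lambda e^{-\varrho^2/4},
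\]
where $\varrho$ is the distance from $x$ to the observed events. This proves both bounds. It also reduces the minimization to a compact set, so the minimum is attained.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Let $w=\lceil C_0\sqrt{\log(\Lambda/\varepsilon)}\rceil$ for a large absolute $C_0$. Cut the window into cells of length $w$, the last possibly shorter. By Lemma~\ref{lem:local}, we may restrict to trains with at most $M=\lceil C\Lambda w\rceil$ events per cell. Let $f_i$ be the curve of the events in cell $i$. Then $F$ differs by $O(TM^2e^{-w^2/2})$ from
\[
\tilde F=\|\bar f\|_T^2+\sum_i\bigl(\|f_i\|_T^2-2\ip{f_i}{\bar f}_T+2\ip{f_i}{f_{i+1}}_T\bigr).
\]

Expand $K_x$ about the midpoint $x_0$ of a cell in powers of $y=2(x-x_0)/w\in[-1,1]$. Since $\|K_x^{(j)}\|^2=(2j-1)!!\le2^jj!$, the $j$th coefficient has norm at most $(w^2/2)^{j/2}/\sqrt{j!}\le e^{w^2/4}$. The remainder after $m=4w^2$ terms has norm at most $(e/8)^{m/2}\le e^{-2w^2}$.

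Take a grid of mesh $\zeta=2^{-3w^2}$ in the cell. Give each grid point the signature $(1,y,\dots,y^{m-1})$, rounded to multiples of $\zeta$. The signature of a train is the sum of those of its events. Trains with at most $M$ events have at most
\[
(3M/\zeta)^m=\exp\{O(\log^2(\Lambda/\varepsilon))\}
\]
signatures. We list the attainable ones, with one representative each, by adding one grid point at a time. For large $w$, the estimates above show that every train with at most $M$ events in the cell is within $Me^{-w^2}$ of a representative in $\mathbb L^2(\R)$.

Replace every $f_i$ by such a representative. Each summand of $\tilde F$ changes by $O(M^2e^{-w^2/2})$. For the term containing $\bar f$, this follows by separating the observed events in cells $i-1,i,i+1$ from the others. Minimizing $\tilde F$ over representatives is a shortest-path problem with one layer per cell. The total error is $O(TM^2e^{-w^2/2})$, which is below $\varepsilon T/2$ for large $C_0$. It suffices to compute the edge costs within $\varepsilon/20$.
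\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exp}]
Comparison with the empty train gives a polynomial bound $M$ on the number of events in a center. We take $M$ to bound the number of observed events as well. Moving all events to the grid $x_j=j\eta$, with $\eta=T/m$, changes $F$ by $O(M^2\eta)$.

Let $c_j$ be the count at $x_j$, and put $q=e^{-\eta}$. On $[x_j,x_{j+1}]$ the curve is $A_je^{x_j-x}+B_je^{x-x_j}$, where
\[
A_j=qA_{j-1}+c_j,\qquad B_{j-1}=q(B_j+c_j),\qquad A_{-1}=B_m=0.
\]
Form a graph with layers $-1,\dots,m$. Its nodes are the pairs in $\zeta\mathbb Z^2\cap[0,M]^2$ that satisfy the boundary conditions. Join consecutive nodes by an edge labeled $c\in\{0,\dots,M\}$ if both recursions hold within $2\zeta$. Charge each node in layers $0,\dots,m-1$ the squared error of its curve on the corresponding interval.

Every grid train with at most $M$ events gives a path by rounding down. Conversely, the labels of a path define a train whose true pairs $(A_j,B_j)$ are within $O(m\zeta)$ of the nodes. When $m\zeta\le1$, the cost of the path therefore differs from $F$ by $O(TMm\zeta)$. Polynomially small $\eta$ and $\zeta$ give the result.
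\end{proof}

\section{Proof of Lemma \ref{lem:burst}}\label{app:burst}

We first show that $P_0(z)+az+b$ is real-rooted only if $a=b=0$. The polynomial $P_0'$ has seven simple real roots. The values of $a$ for which $P_0'+a$ is real-rooted form an interval with $0$ in its interior. On this interval, let $z_1(a)\le\dots\le z_7(a)$ be the roots, and let $W_i(a)=P_0(z_i)+az_i$. The $W_i$ are continuous, and $W_i'=z_i$ in the interior.

At $a=0$ we have $(z_1,z_4,z_7)=(-2,0,2)$ and $W_1=W_4=W_7=0$. Real-rootedness requires $W_1+b\le0\le W_4+b$ and $W_7+b\le0$. Since $W_7-W_4$ is strictly increasing and $W_1-W_4$ is strictly decreasing, this forces $a=0$, and then $b=0$.

Now let $y$ be as in part 1. It is bounded because $\mu_2(y)$ is bounded. Newton's identities give, coefficientwise,
\[
Q(z):=\prod_i(z-y_i)=P_\tau(z)+az+b+O(\tau^3),
\]
with
\[
\mu_7(y)=-7a+O(\tau^3),\qquad \mu_8(y)-\mu_8^0=-8b+O(\tau^3).
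\]
By compactness and the preceding argument, $(a,b)\to0$ uniformly as $\tau\to0$.

A monic real polynomial of degree eight near $P_0$ has simple real roots near $\pm1$, and a pair of roots near each of $0,2,-2$. It is real-rooted exactly when its local maximum $M_0$ near $0$ is nonnegative and its local minima $M_\pm$ near $\pm2$ are nonpositive. Since $P_\tau(z)=-(16-\tau)z^2+O(z^4)$ and $P_\tau(\pm2)=-12\tau$, these values for $Q$ are
\[
M_0=b+\frac{a^2}{64}+O(\tau a^2+|a|^3+\tau^3),\qquad M_\pm=b\pm2a-12\tau+O(a^2+\tau^2).
\]
The inequalities $M_\pm\le M_0$ give $|a|\le6\tau+O(\tau^2)$. Then $M_0\ge0$ gives $-8b\le a^2/8+O(\tau^3)$. As $a=-6\tau u+O(\tau^3)$, part 1 follows.

In part 2, the prescribed power sums determine every coefficient of $Q$ except the constant term. Choose that term so that $M_0=0$. For large $C$, the condition $|u|\le1-C\tau$ gives $M_\pm\le0$. Thus $Q$ is real-rooted, and $-8b=a^2/8+O(\tau^3)$. \qed

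\section{Interaction at Large Distance}\label{app:far}

Let $\mathcal V$ be the linear span of all $K_x^{(j)}$. The \emph{sources} of $v\in\mathcal V$ are the points $x$ that occur in its expansion, and its \emph{field} is $\psi_v(x)=\ip{v}{K_x'}$. Let $\sh$ be translation by $L$ to the right, and put $\theta=e^{-L^2/2}$. We use the following classical fact \citep[Part V, Problem 75]{polya1976}.

\medskip\noindent
(Z) A nonzero function $\sum_iP_i(x)e^{b_ix}$, with real polynomials $P_i$ and distinct real $b_i$, has fewer than $\sum_i(\deg P_i+1)$ real zeros, counted with multiplicity.

\medskip
Define an operator $X$ on $\mathcal V$ by $XK_x^{(j)}=xK_x^{(j)}+jK_x^{(j-1)}$. Then $e^{LX}K_x^{(j)}=\partial_x^j(e^{Lx}K_x)$. Expanding the square in $e^{-(x-y-L)^2/2}$ gives
\begin{equation}\label{eq:tilt}
\ip{u}{\sh v}=\theta\,\ip{e^{LX}u}{e^{-LX}v},\qquad u,v\in\mathcal V.
\end{equation}

\begin{lemma}\label{lem:rank}
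Let $u_1,\dots,u_j$ and $v_1,\dots,v_j$ be two linearly independent families in $\mathcal V$. For large $L$, the matrix $J=\theta^{-1}(\ip{u_a}{\sh v_b})$ is invertible, and $\|J\|,\|J^{-1}\|\le e^{O(L)}$.
\end{lemma}

\begin{proof}
The exterior product of the $e^{LX}u_a$ is a nonzero exponential polynomial in $L$, with real exponents and values in a finite-dimensional space. Hence
\begin{equation}\label{eq:wedge}
e^{LX}u_1\wedge\dots\wedge e^{LX}u_j=L^ke^{bL}(\Xi+o(1)),\qquad \Xi\ne0.
\end{equation}
The limit $\Xi$ is decomposable, so it represents a $j$-dimensional subspace $U_\infty$. Replacing $L$ by $L+h$ shows that $U_\infty$ is invariant under $e^{hX}$ for all $h$, and hence under $X$. The operator $X$ has one Jordan block for each source. Therefore
\[
U_\infty=\mathrm{span}\{K_x^{(i)}:0\le i<m_x\},\qquad \sum_xm_x=j.
\]
The vectors $e^{-LX}v_b$ give a subspace $V_\infty$ of the same form.

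The inner product pairs any two such subspaces nondegenerately. Otherwise some nonzero $u\in U_\infty$ would make $e^{y^2/2}\ip{u}{K_y}$ vanish $j$ times, contrary to (Z). By \eqref{eq:tilt}, $\det J$ is thus asymptotic to a nonzero multiple of $L^{k'}e^{b'L}$. The entries of $J$ are at most $e^{O(L)}$, and Cramer's rule completes the proof.
\end{proof}

Call a layout \emph{$j$-oscillating} if it has one active site, its leftmost site $x_0$ is a source of its mode $v$, and $\psi_v$ has $j$ distinct simple zeros $x_1,\dots,x_j<x_0$. For $y$ near $\mathbf x=(x_1,\dots,x_j)$, let $v(y)$ be the mode after passive sites $y_1,\dots,y_j$ are added.

\begin{lemma}\label{lem:steer}
Take a $j$-oscillating layout and linearly independent $u_1,\dots,u_j\in\mathcal V$. For large $L$, the map
\[
y\mapsto\bigl(\theta^{-1}\ip{u_a}{\sh v(y)}\bigr)_{a\le j}
\]
has a zero $y^L$, with $y^L\to\mathbf x$, at which the inverse Jacobian has norm at most $e^{O(L)}$.
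\end{lemma}

\begin{proof}
Let $\Pi$ refer to the original layout, and let $G(y)$ be the Gram matrix of the independent vectors $\Pi^\perp K_{y_i}'$. Then
\[
v(y)=v+\sum_ic_i(y)\Pi^\perp K_{y_i}',\qquad c(y)=-G(y)^{-1}(\psi_v(y_i))_i.
\]
The zeros are simple, so $c(\mathbf x)=0$ and the Jacobian of $c$ at $\mathbf x$ is nonsingular. Rewrite the mode as
\begin{equation}\label{eq:vy}
v(y)=\tilde v(y)+\sum_ic_i(y)K_{y_i}',
\end{equation}
where $\tilde v(y)$ has its sources in the original layout and $\tilde v(\mathbf x)=v$. All these expressions extend analytically to a small complex neighborhood of $\mathbf x$, with the inner product extended bilinearly.

Let $J(y)=\theta^{-1}(\ip{u_a}{\sh K_{y_i}'})$. Since $e^{-LX}K_y'=e^{-Ly}(K_y'-LK_y)$, equation \eqref{eq:wedge} gives, uniformly in that neighborhood,
\[
\det J(y)=L^ke^{bL}\prod_i(-Le^{-Ly_i})\,\bigl(\ip{\Xi}{K_{y_1}\wedge\dots\wedge K_{y_j}}+o(1)\bigr).
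\]
The last pairing is nonzero at $\mathbf x$ by the proof of Lemma~\ref{lem:rank}. We shrink the neighborhood so that it is bounded away from zero.

Put $\beta(y)=J(y)^{-1}(\theta^{-1}\ip{u_a}{\sh\tilde v(y)})_a$. We have $\|e^{-LX}\tilde v(y)\|=O(L^7e^{-Lx_0})$, so Cramer's rule gives
\[
|\beta_i(y)|=O\bigl(L^6e^{-L(x_0-\mathrm{Re}\,y_i)}\bigr)\to0.
\]
By Cauchy's estimates, the derivatives of $\beta$ also tend to zero. The map in the statement is $J(y)(c(y)+\beta(y))$. The inverse function theorem gives a real zero $y^L\to\mathbf x$ of $c+\beta$, with bounded inverse Jacobian. Finally, the determinant formula gives $\|J(y^L)^{-1}\|\le e^{O(L)}$.
\end{proof}

\begin{lemma}\label{lem:osc}
There is a $j$-oscillating layout for every $j\ge1$.
\end{lemma}

\begin{proof}
For $j=1$, take one active site at $0$ and no passive sites. The mode $v$ is orthogonal to $K_0^{(1)},\dots,K_0^{(6)}$, and by parity to $K_0$. Thus $\ip{v}{K_x}$ is a nonzero multiple of $x^7e^{-x^2/2}$. Its derivative has a simple zero at $-\sqrt7$.

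Suppose that a $j$-oscillating layout is given. Fix $-1/4<z_1<\dots<z_j=0$, and apply Lemma~\ref{lem:steer} with $u_a=K_{z_a}'$. Add the sites $y^L$ and translate the layout by $L$. The field $\psi$ of the resulting mode vanishes at each $z_a$.

We first find the shape of $\psi$. Since $x_0$ is the leftmost source of $v$, equation \eqref{eq:vy} gives
\[
e^{-LX}v(y^L)=\sum_{i=0}^j\alpha_i(L)\,(K_{x_i}+o(1)),\qquad \alpha_0(L)\ne0.
\]
Divide by $\max_i|\alpha_i(L)|$ and pass to a subsequence along which the coefficients converge. By \eqref{eq:tilt}, there are scalars $A_L\ne0$ such that
\[
\psi(x)=A_Le^{Lx}(g(x)+o(1)).
\]
Here the $o(1)$ is in $C^1[-2,1]$, and $g$ is a nonzero combination of $j+1$ translates of $e^{-x^2/2}$. By (Z), the points $z_1,\dots,z_j$ are all the real zeros of $g$, and they are simple. Choose the sign of $A_L$ so that $g>0$ to the left of $z_1$.

Now add one more passive site $z$ near $0$. Let $\chi_z$ be the field of $\Pi^\perp K_z'$, where $\Pi$ refers to the translated layout. The new field is
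\[
\psi^*=\psi-\frac{\psi(z)}{\chi_z(z)}\,\chi_z.
\]
The translated sites tend to $+\infty$, so $\chi_z\to\kappa(\cdot-z)$ in $C^1[-2,1]$, uniformly for $|z|\le1/4$. Since $g$ changes sign at $0$, the intermediate value theorem gives $z=z(L)\to0$ with $\psi(z)/\chi_z(z)=A_Le^{-L/2}$. For this choice,
\[
\psi^*(x)/A_L=e^{Lx}(g(x)+o(1))-e^{-L/2}(\kappa(x)+o(1)).
\]
We find simple zeros in three regions.
\begin{itemize}
\item Near each of $z_1,\dots,z_{j-1}$, the function $e^{-Lx}\psi^*/A_L$ converges to $g$ in $C^1$. This gives $j-1$ zeros.
\item For $x=-1/2+\varsigma/L$, the function $e^{L/2}\psi^*/A_L$ converges to $e^\varsigma g(-1/2)-\kappa(-1/2)$, locally in $C^1$ in $\varsigma$. Both constants are positive, so this gives one zero.
\item Near $-1$, the function $e^{L/2}\psi^*/A_L$ converges to $-\kappa$ in $C^1$. This gives one more zero.
\end{itemize}
For large $L$, these $j+1$ zeros lie to the left of $z$. The site $z$ is the leftmost site, and its coefficient in the new mode is nonzero. The new layout is therefore $(j+1)$-oscillating.
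\end{proof}

\section{Proof of Proposition \ref{prop:reg}}\label{app:reg}

\paragraph{Separated layouts.}
Take any number of layouts from a fixed compact family, each with distinct sites, and translate them by $0,L,2L,\dots$. For large $L$, the Gram matrix of all their test vectors has eigenvalues between two positive constants. Indeed, its diagonal blocks are uniformly positive definite, and the remaining entries have absolute row sums at most $\theta e^{O(L)}$.

Let $\hat v_t$ be the mode of $t$ in its own translated layout, and let $\Pi$ and $\Gamma$ refer to the union. The mode in the union is $\Pi^\perp\hat v_t$. Since $\hat v_t$ is orthogonal to the free vectors of its own layout, $\|\Pi\hat v_t\|\le\theta e^{O(L)}$. Consequently
\begin{equation}\label{eq:schur}
\Gamma_{tt'}=\ip{\hat v_t}{\hat v_{t'}}-\ip{\Pi\hat v_t}{\Pi\hat v_{t'}}=\ip{\hat v_t}{\hat v_{t'}}+O(\theta^2e^{O(L)}).
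\end{equation}
The error term equals $-b_t^\top G^{-1}b_{t'}$, where $G$ is the Gram matrix of the free vectors and $b_t$ lists their inner products with $\hat v_t$. For two layouts, differentiating this formula shows that \eqref{eq:schur} also holds in $C^2$ with respect to the site positions.

\paragraph{Property (R1).}
We use induction on the number $j$ of active sites. For $j=1$ there is nothing to prove. Given a layout with $j$ active sites that satisfies (R1), apply Lemma~\ref{lem:steer} to its modes $v_t(p_0)$ and a $j$-oscillating layout from Lemma~\ref{lem:osc}. Form the union of the first layout, with parameters $p$, and the translate by $L$ of the second, with added sites $y$.

Let $\Phi(p,y)$ list the off-diagonal couplings of the union, where those involving the new active site are divided by $\theta$. By \eqref{eq:schur}, $\Phi$ is within $\theta e^{O(L)}$ in $C^2$ of
\[
\Phi_0(p,y)=\Bigl(\bigl(\ip{v_t(p)}{v_{t'}(p)}\bigr)_{t<t'},\ \bigl(\theta^{-1}\ip{v_t(p)}{\sh v(y)}\bigr)_t\Bigr).
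\]
This map vanishes at $(p_0,y^L)$. Its Jacobian there is block triangular, with inverse of norm at most $e^{O(L)}$. Its second derivatives on a ball of fixed radius are at most $e^{O(L)}$. Since $\theta e^{CL}\to0$ for every $C$, the Newton--Kantorovich theorem gives a nearby zero of $\Phi$ with nonsingular Jacobian. There are $j(j-1)/2+j$ parameters, as required.

\paragraph{Property (R2).}
Suppose that the layout just built has $M$ sites, and let $m=10M+3$. Add passive sites $L+\eta,\dots,L+m\eta$, with a new large $L$ and $0<\eta\le1$. The successive divided differences of their free vectors form a basis of the same span. As $\eta\to0$, this basis converges to nonzero multiples of $K_L^{(1)},\dots,K_L^{(m)}$. In this basis the proof of \eqref{eq:schur} is uniform in $\eta$. We can therefore fix $L$ so that, for every $\eta$, (R1) holds at some parameter $p_\eta$ in a small closed ball about $p_0$.

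Suppose that (R2) fails along a sequence $\eta\to0$. The attainable lists form a convex cone. By separation, there is a unit vector $u_\eta$ in the span of the test vectors with $\ip{u_\eta}{R}\ge0$ for all $R$ in \eqref{eq:R}. Hence
\[
\psi_{u_\eta}(x)=0,\qquad \psi_{u_\eta}'(x)\ge0
\]
at each of the $m$ new sites. If these derivatives are all positive, there is another zero between any two consecutive new sites, giving $2m-1$ zeros. By Rolle's theorem, each derivative of $\psi_{u_\eta}$ of order at most $2m-2$ then vanishes somewhere in $[L,L+m\eta]$. This last conclusion also holds under the weak inequalities. To see this, add a small positive multiple of a polynomial with value $0$ and slope $1$ at the new sites, and let the multiple tend to zero.

Along a subsequence, $u_\eta$ converges to a unit vector $u$ in the span of the limiting old test vectors and $K_L^{(1)},\dots,K_L^{(m)}$. Its field has a zero of order at least $2m-1$ at $L$. The field is not identically zero, because $\ip{u}{K_x}$ is a nonzero function that vanishes at infinity. The function $e^{x^2/2}\psi_u(x)$ has the form in (Z), with degree at most $9$ for each old site and at most $m+1$ for $L$. It therefore has at most $10M+m+1<2m-1$ zeros. This contradiction proves (R2) for small $\eta$. \qed

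\medskip
Both properties survive small changes of the sites outside $p$, after adjusting $p_0$. We take those sites to be rational. For fixed $d$, an algorithm may store them, together with rational approximations to $p_0$ and to the inverse Jacobian in (R1). Newton's iteration with this fixed matrix is a contraction near $p_0$. It finds the parameter with prescribed small off-diagonal couplings to $b$ bits in time polynomial in $b$.

\section{Proof of Proposition \ref{prop:chain}}\label{app:chain}

Here $\theta=H^{-50}$ and $e^{O(L)}=H^{o(1)}$. Let $J$ be a rational approximation, within $H^{-50}$, of the $3d\times3d$ matrix $\theta^{-1}(\ip{v_t}{\sh v_{t'}})$ formed from the modes of the register. Lemma~\ref{lem:rank} gives $\|J\|,\|J^{-1}\|\le H$. We first build a block tridiagonal quadratic form in $u_0,\dots,u_{2r}\in\R^{3d}$ whose upper off-diagonal blocks all equal $J$.

\paragraph{The quadratic form.}
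Choose $3d\times d$ matrices $E,E'$ with orthonormal columns such that the range of $E'$ is orthogonal to those of $J^2E$ and $(J^2)^\top E$. Let $E_i=E$ for even $i$ and $E_i=E'$ for odd $i$. Define
\begin{align*}
y_i&=E_i^\top u_{2i},& u_{2i}^\perp&=u_{2i}-E_iy_i&&(0\le i\le r),\\
\alpha_i&=E_{i-1}^\top Ju_{2i-1},& \beta_i&=E_i^\top J^\top u_{2i-1}&&(1\le i\le r).
\end{align*}
Since $E_{i-1}^\top J^2E_i=0$, the two maps defining $\alpha_i$ and $\beta_i$ have orthogonal row spaces. Thus $u_{2i-1}\mapsto(\alpha_i,\beta_i)$ has a right inverse of norm at most $H$. Its kernel is nontrivial. Choose $\omega_i$ in the kernel with $\|\omega_i\|_\infty=1$ and one coordinate equal to $1$. Let $z_i$ denote that coordinate of $u_{2i-1}$.

With $\rho=H^{-7}$ and $u_{-1}=u_{2r+1}=0$, set
\begin{align*}
q(u)={}&|y_0|^2+|y_r|^2+\sum_{i=1}^r\bigl(|y_{i-1}+\alpha_i|^2+|\beta_i+y_i|^2+|\alpha_i-\beta_i-\rho z_ia_i|^2\bigr)\\
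&-\rho^2\sum_{i=1}^rz_i^2+\sum_{i=0}^r\bigl(H^{21}|u_{2i}^\perp|^2+2u_{2i}^\perp\cdot(Ju_{2i+1}+J^\top u_{2i-1})\bigr).
\end{align*}
Expanding gives
\[
q(u)=\sum_bu_b^\top B_bu_b+2\sum_bu_b^\top Ju_{b+1},
\]
with symmetric matrices $B_b$ of norm $O(H^{21})$.

\paragraph{Balanced vectors.}
Suppose that $\sum_i\sigma_ia_i=0$. Take $y_i=\rho\sum_{l\le i}\sigma_la_l$ and $u_{2i}^\perp=0$, so that $|y_i|\le H^{-5}$. Using the right inverse, choose $u_{2i-1}=\sigma_i\omega_i+O(H^{-4})$ with $\alpha_i=-y_{i-1}$, $\beta_i=-y_i$ and $z_i=\sigma_i$. Then $q(u)=-r\rho^2$ and $\|u\|_\infty\le1+O(H^{-4})$. Rescaling into the cube gives
\[
\min_{\|u\|_\infty\le1}q(u)\le-rH^{-14}+O(H^{-17}).
\]

\paragraph{Unbalanced vectors.}
Let $\|u\|_\infty\le1$. Completing squares shows that the last sum in $q$ is at least $-O(H^{-18})$. A signed sum of the $3r+2$ vectors squared in the first line equals $\rho\sum_iz_ia_i$. Hence
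\[
q(u)\ge-r\rho^2+\rho^2\Bigl(\frac{|\sum_iz_ia_i|^2}{3r+2}+\sum_i(1-z_i^2)\Bigr)-O(H^{-18}).
\]
Rounding each $z_i$ to its nearest sign turns $\sum_iz_ia_i$ into a nonzero integer vector. So either $|\sum_iz_ia_i|\ge1/2$ or $\sum_i(1-|z_i|)\ge1/(2H)$. In both cases
\[
q(u)\ge-rH^{-14}+H^{-15}/20-O(H^{-18}).
\]

\paragraph{Realization.}
By (R1), we can choose $p_b=p_0+O(H^{-29})$ so that the coupling matrix of the $b$th register agrees with $\theta B_b$ off the diagonal. Choose the $b$th block of $\Delta$ to be the difference of these two matrices. Its diagonal entries are positive and bounded, because those of the register are bounded above and away from zero.

Changing the parameters changes inner products of modes in adjacent registers by at most $\theta H^{-29}e^{O(L)}$. For nonadjacent registers, these inner products are $O(\theta^2)$. By \eqref{eq:schur}, every entry of $\Gamma-\Delta$ is within $\theta H^{-28}$ of the corresponding entry of the matrix of $\theta q$. There are $O(H^2)$ entries, so the two forms differ by $O(H^{-76})$ on the cube. Multiplying the preceding bounds by $\theta=H^{-50}$ proves the inequalities for $q^*$.

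The computation consists of linear algebra in fixed dimension and the iteration at the end of Appendix~\ref{app:reg}, with $O(\log H)$ bits of precision. \qed

\section{Proof of Proposition \ref{prop:red}}\label{app:transfer}

Take the layout and the matrix $\Delta$ from Proposition~\ref{prop:chain}. Place the layout in a window of integer length, with margins between $L^2+1$ and $L^2+2$. Put
\[
\tau=H^{-100},\qquad\delta=H^{-400},\qquad\lambda=\delta^7\tau/120.
\]
There are $O(H)$ sites. By Appendix~\ref{app:reg}, the Gram matrix of the test vectors is bounded above and below by positive constants. We call a quantity \emph{negligible} if it is smaller than every fixed power of $1/H$ for large $H$.

\paragraph{Step 1: the observations.}
We need $R$ of the form \eqref{eq:R}, with coefficients $O(\delta^6)$, such that
\begin{equation}\label{eq:jets}
\ip{R}{K_t^{(8)}}=\tfrac{14}{45}\delta^6\Delta_t\quad\text{for every active }t,
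\end{equation}
and $R$ is orthogonal to all other test vectors.

For the fixed register, (R2) provides rational coefficients whose lists of inner products approximate each signed coordinate vector as closely as we wish. Store these coefficients and use them in every copy. The changes of parameters and the interactions between copies contribute $o(1)$. Thus any target list $e$ for the whole layout is matched within $\|e\|_\infty/2$ by a function \eqref{eq:R} with coefficients $O(\|e\|_\infty)$. Repeating this on the residual gives a geometric series. It proves that $R$ exists, and it computes $R$ to the precision needed in $O(\log H)$ rounds.

Let $s^0$ have one event at each passive site, and the burst $t+\delta y^0$ at each active site $t$. Let $S_1$ and $S_2$ have the same bursts, with the passive events moved to $x+\xi_x+\sqrt{2w_x}$ and $x+\xi_x-\sqrt{2w_x}$, respectively. Round their event times, within $\delta^{12}$, to distinct rationals. Taylor's formula gives
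\[
\bar R:=\bar f-f_{s^0}=R+R',\qquad \|R\|=O(H\delta^6),\quad\|R'\|=O(H\delta^{12}).
\]
The claims about the rate, the window and the sizes of the trains are immediate. Also $V^*\le V(S_1)=O(H^2\delta^6)\le1$.

By Lemma~\ref{lem:local}, a center has $O(1)$ events within a bounded distance of each register, and no other events. For such trains, replacing the window norm by the norm on $\R$ has a negligible effect. Thus, up to a negligible term,
\[
F(s)=\|\bar R\|^2+W(s),\qquad W(s)=\|g\|^2-2\ip{\bar R}{g},\qquad g=f_s-f_{s^0}.
\]
In Steps 2 and 3, $s$ is a center. Comparison with $s^0$ shows that $W(s)$ is at most negligible. In particular, $\|g\|=O(H\delta^6)$.

\paragraph{Step 2: localization.}
Let $s^*$ have one event at each passive site and eight coincident events at each active site. Since $\mu_1^0=0$, we have $\|f_s-f_{s^*}\|=O(H\delta^2)$. Write $f_s-f_{s^*}=\sum_bg_b$, where $g_b$ collects the events near register $b$. The cross terms have total size $o(1)$, so $\max_b\|g_b\|\to0$ as $H\to\infty$. Compactness and the linear independence of the $K_x$ now show that $s$ has exactly one event within $o(1)$ of each passive site, exactly eight within $o(1)$ of each active site, and no others. In particular, $|s|=|S_1|$.

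Write these events as $x+e_x$ and $t+\delta y^t$, with $y^t\in\R^8$. Let $\varrho_b$ be the largest of $|e_x|$, $\delta|\mu_1(y^t)|$ and $\delta^2\mu_2(y^t)$ over the sites of register $b$. Expand to first order at passive sites and to second order at active sites. The remainder is $o(\varrho_b)$, so $\|g_b\|\ge c\varrho_b$.

Taylor's formula with integral remainder also expresses $g_b$ as an integral of first and second derivatives of $K$. The measures in this integral have total variation $O(\varrho_b)$ and are supported near register $b$. Hence $|\ip{g_b}{g_{b'}}|\le\theta e^{O(L)}\varrho_b\varrho_{b'}$ for $b\ne b'$. It follows that $\sum_b\varrho_b^2=O(\|f_s-f_{s^*}\|^2)$, and so
\[
e_x=O(H\delta^2),\qquad |y^t|^2=O(H).
\]

\paragraph{Step 3: the lower bound.}
By \eqref{eq:taylor},
\begin{equation}\label{eq:g}
g=\sum_xe_xK_x'+\sum_t\sum_{j=1}^8\frac{\delta^j(\mu_j(y^t)-\mu_j^0)}{j!}K_t^{(j)}+g',
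\end{equation}
where $\|g'\|=O(H\max_xe_x^2+H^6\delta^9)$. By the Gram bound, every displayed coefficient is $O(\|g\|+\|g'\|)$. Since $H\max_x|e_x|=o(1)$, we get $e_x=O(H\delta^6)$ and $\|g'\|=O(H^6\delta^9)$. The coefficient with $j=2$ then shows that each $y^t$ is bounded.

Equation \eqref{eq:jets} gives
\begin{equation}\label{eq:reward}
2\ip{\bar R}{g}=\frac{28\,\delta^{14}}{45\cdot8!}\sum_t\Delta_t\bigl(\mu_8(y^t)-\mu_8^0\bigr)+O(H^7\delta^{15}).
\end{equation}
As $W(s)$ is at most negligible, $\|g\|^2=O(H\delta^{14})$. A second use of the Gram bound gives $|\mu_j(y^t)-\mu_j^0|=O(H\delta)\le\tau^3$ for $j\le6$. Thus part 1 of Lemma~\ref{lem:burst} applies to every burst.

Let $u_t=\mu_7(y^t)/(42\tau)$. The coefficient of $K_t^{(7)}$ in \eqref{eq:g} is $\lambda u_t$. With $v_t$ the modes of the whole layout,
\[
\Pi^\perp g=\lambda\sum_tu_tv_t+O(H\delta^8),\qquad\text{so}\qquad \|g\|^2\ge\lambda^2u^\top\Gamma u-O(H^2\delta^{15}).
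\]
Moreover $\frac{28}{45\cdot8!}\cdot\frac92=120^{-2}$ and $\Delta_t\ge0$. So Lemma~\ref{lem:burst} bounds \eqref{eq:reward} above by $\lambda^2(u^\top\Delta u+O(H\tau))$. Here we used $H^7\delta^{15}/\lambda^2=O(H^{-193})$. Since $\|u\|_\infty\le1+C\tau$, we conclude that
\[
W(s)\ge\lambda^2\bigl(q^*-O(H^2\tau)\bigr).
\]

\paragraph{Step 4: the upper bound.}
Let $u$ be a minimizer for $q^*$, multiplied by $1-C\tau$. The vector $\lambda\sum_tu_tv_t$ equals $\lambda\sum_tu_tK_t^{(7)}$ plus a combination of free vectors with coefficients $O(H\lambda)$. Choose the $e_x$ and the first six power sums in \eqref{eq:g} to match these coefficients. The power sums change by $O(H\lambda/\delta^6)\le\tau^3$, so part 2 of Lemma~\ref{lem:burst} provides real bursts with the required values.

The resulting train has $g=\lambda\sum_tu_tv_t+O(H\delta^8)$ and satisfies \eqref{eq:reward}. Hence its value of $W$ is $\lambda^2(q^*+O(H^2\tau))$. Together with Step 3, this proves
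\[
V^*=\tfrac14\|f_{S_1}-f_{S_2}\|_T^2+\|\bar R\|^2+\lambda^2\bigl(q^*+O(H^{-98})\bigr).
\]
Let $\nu$ be a rational approximation, within $H^{-7000}$, of
\[
\tfrac14\|f_{S_1}-f_{S_2}\|_T^2+\|\bar R\|^2+\lambda^2(-rH^{-64}+2H^{-66}).
\]
Since $\lambda^2=H^{-5800}/14400$, Proposition~\ref{prop:chain} gives the stated gap. All quantities are needed to only $O(\log H)$ bits. \qed

\section{Proofs of Theorem \ref{thm:main} and the Corollaries}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part 1 is Theorem~\ref{thm:alg} with $\varepsilon=e^{-\sqrt{\log T}}$ and with $\varepsilon=T^{-2}$. For $d=1$, deciding balance is the NP-complete Partition problem \citep{karp1972}. So part 3 follows from Proposition~\ref{prop:red}. The rate is at most $\log T$ once $H$ exceeds a constant.

For part 2, suppose that $V^*$ can be estimated within $T^{1-\gamma}+1$ in time polynomial of degree $c$. This covers both kinds of algorithm in the statement. Fix an integer $d$, to be chosen below.

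Start with a 3-SAT formula. Replace each clause $x\vee y\vee z$ by the requirement that exactly one literal is true in each of
\[
(\neg x,b_1,b_2),\qquad(b_2,y,b_3),\qquad(b_3,b_4,\neg z),
\]
where $b_1,\dots,b_4$ are new variables. This standard reduction preserves satisfiability. Let $m$ be the number of triples, which is three times the number of clauses.

Represent truth values by signs, and add one more sign $\sigma_0$. For each triple, require that its three literals and $\sigma_0$ sum to zero. The equations are homogeneous, so we may assume $\sigma_0=1$. Thus they have a solution in signs exactly when the formula is satisfiable.

Split the equations into $d$ groups of size at most $\lceil m/d\rceil$. Combine each group with the multipliers $1,5,5^2,\dots$. Each original left side is an integer in $[-4,4]$, so the combined equation is equivalent to its group. We obtain $r=O(m)$ vectors in $\mathbb Z^d$ that are balanced exactly when the formula is satisfiable. For large $m$, Proposition~\ref{prop:red} applies with $H=6^{\lceil m/d\rceil}$. Let $T_0=(\log H)^{O(1)}$ be the resulting window length and $V_0^*$ the optimal value.

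Concatenate $M=H^{\lceil7000/\gamma\rceil}$ copies of this instance, so that $T=MT_0$. The sample still consists of two trains of equal size, and its rate is $O(1)\le\log T$. By Lemma~\ref{lem:local}, the events of a center stay within $O(1)$ of the observed events. The margins then make all interactions between copies, and all truncation errors, at most $H^{O(1)}e^{-c'\log^2H}$ in total. Splitting a center into its pieces, and conversely concatenating centers, gives
\[
V^*=MV_0^*+o(1).
\]
The assumed algorithm therefore estimates $V_0^*$ within $O(M^{-\gamma}T_0)$. This is less than $H^{-6000}$ for large $m$, so it decides satisfiability.

For large $m$, the total running time is at most
\[
H^{C_1c/\gamma}\le2^{C_2cm/(\gamma d)},
\]
where $C_1$ and $C_2$ are absolute. The constants that depend on $d$ affect only how large $m$ must be. Choosing $d$ large enough contradicts ETH.
\end{proof}

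\begin{proof}[Proof of Corollary \ref{cor:depth}]
We may assume $\gamma<1$. For $N=2$ and $h=T$, every center satisfies
\[
D(S_1;s_c)\,D(S_2;s_c)=e^{-V^*/T}.
\]
In the concatenated instances, $V^*\le M+o(1)\le T$. So estimates of both depths within $T^{-\gamma}$ give $V^*$ within $O(T^{1-\gamma})$. The preceding proof, with $\gamma/2$ in place of $\gamma$, excludes this.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mmd}]
Again assume $\gamma<1$. Pool the two trains of a single or concatenated instance to obtain $P$, and let $m=|S_1|\le T$. If $Q$ is the empirical measure of $m$ points $s$, then
\[
m^2\,\mathrm{MMD}^2(P,Q)=\|f_s-\bar f\|^2.
\]
By Lemma~\ref{lem:local} on $\R$ and the choice of margins, the minimum of the right side over all counts differs negligibly from $\min F$. This value is attained, up to a negligible error, with exactly $m$ events, by taking a center in each copy. Thus $m^2$ times the minimum of $\mathrm{MMD}^2$ equals $\min F$ up to a negligible error. The single instance gives NP-hardness. For the concatenated instance, an error $m^{-1-\gamma}$ gives $V^*$ within $m^{1-\gamma}+1\le T^{1-\gamma}+1$, which was excluded under ETH.
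\end{proof}

\end{document}
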